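# Classifying Disturbances in Tube-enhanced Multi-stage MPC: a Sharp Geometric-mean Law for Ellipsoids and No Worst-case Gain for Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-enhanced multi-stage MPC splits the disturbance set of a constrained linear system between a scenario tree and an invariant tube. We determine how much this classification can be guaranteed to gain. Let the disturbance set be an ellipsoid, let an unrestricted tree tolerate the disturbance level $\mu_1$, and let a tube with $q$ inequalities tolerate $\mu_2$. An explicit classification with $q$ disturbance branches per node tolerates $\sqrt{\mu_1\mu_2}$ wherever both are feasible, also under parametric uncertainty. In the worst case this is optimal, constant included, even with $q^{2-\varepsilon}$ branches and a free choice of gain and tube. For known dynamics, symmetric constraints, a fixed contraction factor and control invariant terminal sets, polynomially many branches lose a factor $O(d^{1/4})$ in the disturbance dimension $d$. This is tight up to a logarithm, while a tube alone or a polynomially branching tree alone can lose nearly $\sqrt d$. For high-dimensional boxes, we construct plants on which no classification improves appreciably on the better of a pure tube and a pure tree with the same branching exponent.

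## 1 Introduction

Multi-stage model predictive control (MPC) represents future feedback by a tree that branches on the vertices of the uncertainty set [2, 3]. Tube-based MPC fixes a linear gain and tightens the constraints by an invariant set [4]. The tree becomes expensive when there are many disturbances, and the tube can be conservative.

Subramanian, Lucia, Paulen and Engell [1] combine the two. They cover the disturbance set by a sum $\overline{\mathsf W}\oplus\underline{\mathsf W}$, branch on the first summand, and absorb the second in a tube. They study feasibility and stability for a given split and assess the benefit numerically. Later work treats the practical design for nonlinear systems [5]. To our knowledge, no bound is available on what the best split achieves with a given number of branches.

The closest quantitative results come from adjustable robust optimization. For covering problems with uncertainty in the nonnegative part of a $d$-dimensional ball, Ben-Tal, El Housni and Goyal [6] obtain the ratio $O(d^{1/4})$ by thresholding the coordinates of the uncertainty. Thomä, Walther and Schiffer [7] extend this to several stages. These results rely on a policy for a larger realization also serving a smaller one, which fails under two-sided state and input constraints. In control, Yu and Ho [8] split a disturbance by saturation and assign a linear controller to each part. Our construction shares the thresholding idea, applied to the facets of the tube.

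This paper bounds the value of the classification from both sides. The main results are as follows:

1. For ellipsoidal disturbances, one branch per inequality of the tube gives the geometric mean of the levels tolerated by the tube and by an unrestricted tree (Theorem 1). The constant is optimal in the worst case (Theorem 3).
2. With $q^s$ branches for fixed $s$, the optimal guarantee improves by the factor $s^{1/4}$, asymptotically as $\mu_1/\mu_2\to\infty$ (Theorems 1 and 3).
3. For known dynamics, symmetric constraints, a fixed contraction factor and control invariant terminal sets, the worst-case loss with polynomially many branches is $d^{1/4}$ for ellipsoids, up to a logarithm (Theorems 2 and 4).
4. For boxes, the disturbance model of the example in [1], the worst-case guarantee in high dimension is only the better of the two ingredients (Theorem 5).

The lower bounds hold for every split, gain, invariant tube and robust horizon. They use over-actuated plants built for the purpose. A small example illustrates the positive result.

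## 2 Preliminaries

We consider
$$x^+=Ax+Bu+w,\qquad (A,B)\in\operatorname{conv}\{(A_i,B_i):i=1,\dots,n_p\},\qquad w\in\mu\mathsf W.$$
The constraint sets $\mathbb X\subset\mathbb R^{n_x}$ and $\mathbb U$ are polytopes with the origin in their interiors. The disturbance set is $\mathsf W=E\mathcal B$, where $E\in\mathbb R^{n_x\times d}$ has full column rank and $\mathcal B$ is the Euclidean unit ball $\mathcal B_2$ or the cube $\mathcal B_\infty$.

We write $|\cdot|$ for the Euclidean norm, $h_{\mathsf D}$ for the support function of $\mathsf D$, and $\|\cdot\|_{\mathsf D}$ for its gauge. The sum of the $s$ largest absolute entries of a vector is $\|\cdot\|_{(s)}$. Polytopes are bounded and nonempty. Unlike in [1], the disturbance sets and the tightened sets need not have interior.

**Definition 1.** A *design* consists of a horizon $N\ge3$ and the following data:

- polytopes $\overline{\mathsf W},\underline{\mathsf W}\subset\mathbb R^{n_x}$ containing the origin;
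- a robustly stabilizing gain $K$ and a polytope $\mathsf S$ with $(A_i+B_iK)\mathsf S\oplus\underline{\mathsf W}\subseteq\mathsf S$ for all $i$;
- a polytope $\mathbb Z_f\subseteq\mathbb X\ominus\mathsf S$ in which every $z$ admits $v\in\mathbb U\ominus K\mathsf S$ with $A_iz+B_iv+\overline{\mathsf W}\subseteq\mathbb Z_f$ for all $i$.

The design *tolerates* $\mu$ if $\mu\mathsf W\subseteq\overline{\mathsf W}\oplus\underline{\mathsf W}$. It has $m$ *branches* if $\overline{\mathsf W}$ has $m$ vertices $\bar w_1,\dots,\bar w_m$, so that each node has $n_pm$ children. It is a *pure tree* if $\underline{\mathsf W}=\mathsf S=\{0\}$, and a *pure tube* if $\overline{\mathsf W}=\{0\}$. It has *terminal gain* $K_f$ if $v=K_fz$ can be used on $\mathbb Z_f$, as is assumed in [1].

**Definition 2.** A design is *feasible at* $x$ if the nodes of a tree of depth $N$ can be given states $z$ and inputs $v$ such that:

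- the root satisfies $x-z\in\mathsf S$;
- the children of a node have the states $A_iz+B_iv+\bar w_l$;
- all non-leaf nodes satisfy $z\in\mathbb X\ominus\mathsf S$ and $v\in\mathbb U\ominus K\mathsf S$, and all leaves lie in $\mathbb Z_f$.

These are the constraints of [1] with full robust horizon. The applied input is $u=v+K(x-z)$, evaluated at the root. A solution with a shorter robust horizon yields such a tree when its affine policies are applied along every path. Hence our lower bounds cover all robust horizons.

## 3 Classification along the facets of the tube

The invariance of a polytope depends on the disturbance set only through its support values in the facet normals. A tube that tolerates a ball therefore also tolerates a circumscribed polytope. This polytope is narrow only in directions that are well correlated with some normal, and a tree can cover those directions.

**Lemma 1.** *Let $r_1,\dots,r_q\in\mathbb R^d$ be unit vectors such that $\mathsf Q=\{\omega:r_j^T\omega\le1\ \forall j\}$ is bounded. Let $\mathsf P_s$ be the convex hull of the vectors $\zeta/|\zeta|$, where $\zeta\ne0$ is a sum of $s$ of the $r_j$, repetitions allowed. For every unit vector $g$,*
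$$\rho:=h_{\mathsf Q}(g)\ge1,\qquad h_{\mathsf P_s}(g)\ge\sqrt{\frac{s}{s-1+\rho^2}}.$$

**Proof.** We have $\rho\ge1$ because $\mathcal B_2\subseteq\mathsf Q$. By linear programming duality, $g/\rho$ is the mean of a random vector with values in $\{r_j\}$. Let $\zeta$ be the sum of $s$ independent copies. Then
$$\mathbb E\,g^T\zeta=s/\rho,\qquad \mathbb E|\zeta|^2=s+s(s-1)/\rho^2.$$
Take expectations in $g^T\zeta\le h_{\mathsf P_s}(g)|\zeta|$ and use $\mathbb E|\zeta|\le(\mathbb E|\zeta|^2)^{1/2}$. ∎

For $s=1$ this is the classical inequality between the support functions of a body and its polar. The sampling argument is Maurey's [9].

**Theorem 1.** *Let $\mathcal B=\mathcal B_2$. Suppose that a pure tree tolerates $\mu_1>0$ and is feasible on $\mathtt X_1$. Suppose that a pure tube with the same horizon tolerates $\mu_2>0$, is feasible on $\mathtt X_2$, and has a set $\mathsf S$ given by $q$ inequalities. For every $\theta\in(0,1)$ and integer $s\ge1$, there is a design with at most $q^s$ branches and tube $\theta\mathsf S$ that is feasible on*
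$$(1-\theta)\mathtt X_1\oplus\theta\mathtt X_2\supseteq\mathtt X_1\cap\mathtt X_2$$
*and tolerates*
$$\mu(\theta,s)=\inf_{\rho\ge1}\Big[(1-\theta)\mu_1\sqrt{\tfrac{s}{s-1+\rho^2}}+\theta\mu_2\rho\Big].$$
*A terminal gain shared by the two given designs is inherited. Moreover,*
$$\mu(\tfrac12,s)\ge s^{1/4}\sqrt{\mu_1\mu_2}-\tfrac12(\sqrt s-1)\mu_2,\tag{1}$$
*and, for a suitable $\theta$,*
$$\mu(\theta,s)\ge\frac{\mu_1}{1+\mu_1/(\sqrt s\,\mu_2)}.\tag{2}$$
*In particular, $q$ branches suffice to tolerate $\sqrt{\mu_1\mu_2}$.*

**Proof.** Write $\mathsf S=\{e:t_j^Te\le\tau_j,\ j=1,\dots,q\}$ and let $K$ be the gain of the pure tube. Put $r_j=E^Tt_j/|E^Tt_j|$, omitting the indices with $E^Tt_j=0$. The set $\mathsf Q$ of Lemma 1 is bounded, because $\mathsf S$ is bounded and $E$ is injective. Keep the gain $K$ and choose
$$\overline{\mathsf W}=(1-\theta)\mu_1E\mathsf P_s,\qquad \underline{\mathsf W}=\theta\mu_2E\mathsf Q,\qquad \mathbb Z_f=(1-\theta)\mathbb Z_{f,1}\oplus\theta\mathbb Z_{f,2}.$$
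Lemma 1 shows that $0\in\overline{\mathsf W}$ and, by comparison of support functions, that $\mu(\theta,s)$ is tolerated.

The invariance of $\mathsf S$ gives
$$h_{(A_i+B_iK)\mathsf S}(t_j)+\mu_2|E^Tt_j|\le\tau_j.$$
Since $h_{E\mathsf Q}(t_j)\le|E^Tt_j|$, the set $\theta\mathsf S$ is invariant for $\underline{\mathsf W}$.

Let $\overline{\mathsf W}_1$ be the disturbance polytope of the pure tree. We have $\overline{\mathsf W}\subseteq(1-\theta)\overline{\mathsf W}_1$. By convexity,
$$(1-\theta)\mathbb X\oplus\theta(\mathbb X\ominus\mathsf S)\subseteq\mathbb X\ominus\theta\mathsf S,\qquad (1-\theta)\mathbb U\oplus\theta(\mathbb U\ominus K\mathsf S)\subseteq\mathbb U\ominus\theta K\mathsf S.\tag{3}$$
Combining the two terminal inputs with the weights $1-\theta$ and $\theta$ therefore verifies the condition on $\mathbb Z_f$. This also preserves a common terminal gain.

Now let $x=(1-\theta)x_1+\theta x_2$, and take feasible trees of the two given designs at $x_1$ and $x_2$. Write each new vertex as $\bar w_l=(1-\theta)\sum_{l'}\pi_{ll'}w'_{l'}$, with convex weights $\pi_{ll'}$ on the vertices $w'_{l'}$ of $\overline{\mathsf W}_1$.

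Given a path in the new tree, keep its parametric indices and replace each disturbance index $l$ independently by $l'$ with probability $\pi_{ll'}$. This selects a random node $(z^{(1)},v^{(1)})$ of the first tree. The parametric indices alone select a node $(z^{(2)},v^{(2)})$ of the second. Assign to the new node
$$(z,v)=(1-\theta)\,\mathbb E(z^{(1)},v^{(1)})+\theta(z^{(2)},v^{(2)}).$$
The dynamics hold by linearity and the constraints by (3). The leaves lie in $\mathbb Z_f$. At the root, $x-z=\theta(x_2-z^{(2)})\in\theta\mathsf S$. This proves feasibility.

For (1), put $\chi=\sqrt{s-1+\rho^2}$. Then $\rho\ge\chi-(\sqrt s-1)$, and
$$\tfrac12(\mu_1\sqrt s/\chi+\mu_2\chi)\ge s^{1/4}\sqrt{\mu_1\mu_2}.$$
For (2), use $\sqrt s/\chi\ge1-\rho/\sqrt s$ and choose $\theta$ with $\theta\mu_2=(1-\theta)\mu_1/\sqrt s$. ∎

**Remark 1.** The large tree is used only in the proof. By (2), the level $\mu_1/(1+\varepsilon)$ is reached with $q^s$ branches for $s=\lceil(\mu_1/(\varepsilon\mu_2))^2\rceil$. This exponent depends on the plant only through $\mu_1/\mu_2$.

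We next remove the assumption that a good tube is given. The proof combines a standard second-moment argument with the invariant set construction of Kolmanovsky and Gilbert [10].

**Assumption 1.** The dynamics are known ($n_p=1$) and $\mathcal B=\mathcal B_2$. The constraints are $\|Fx\|_\infty\le1$ and $\|Gu\|_\infty\le1$, with $n_c$ rows in total. There are $\lambda\in(0,1)$, $\mu_1>0$ and a polytope $\mathsf C\subseteq\mathbb X$ with the origin in its interior, such that every $x\in\mathsf C$ admits $u\in\mathbb U$ with $Ax+Bu+\mu_1\mathsf W\subseteq\lambda\mathsf C$.

**Theorem 2.** *Under Assumption 1, for every horizon there is a design with terminal set $\mathsf C/2$ that is feasible on $\mathsf C/2$ and tolerates*
$$\frac{\mu_1}{2}\Big(\frac{1-\lambda}{d}\Big)^{1/4}.$$
*Its numbers of branches and of tube inequalities are at most $2(n_c+n_x)\lceil\ln(4n_x)/(1-\lambda)\rceil$.*

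**Proof.** Put $\kappa=(1+\lambda)/2$. Starting at $x_0=0$, define
$$\kappa x_{t+1}=Ax_t+Bu_t+\mu_1E\omega_t+\eta_t,$$
where $u_t$ is an input supplied by Assumption 1 at $x_t$. All $\omega_t$ and $\eta_t$ are independent. The $\omega_t$ are uniform on the signed coordinate vectors of $\mathbb R^d$. The $\eta_t$ are uniform on those of $\mathbb R^{n_x}$, scaled to lie in $(\kappa-\lambda)\mathsf C$. Then $x_t\in\mathsf C$ for all $t$.

Let $\Sigma$ be a limit point of the time averages of the second-moment matrices of $(x_t,u_t)$, and let $P=\Sigma_{xx}$. We obtain
$$\kappa^2P\succ[A\ B]\,\Sigma\,[A\ B]^T+(\mu_1^2/d)EE^T,$$
so $P\succ0$. Put $K=\Sigma_{ux}P^{-1}$ and $A_K=A+BK$. The Schur complement gives $\Sigma_{uu}\succeq KPK^T$, and hence
$$\kappa^2P\succeq A_KPA_K^T+(\mu_1^2/d)EE^T.\tag{4}$$
In particular, $K$ is stabilizing.

Let $f^T$ range over the rows of $F$, $GK$ and $P^{-1/2}$. Each satisfies $f^TPf\le1$. With $f_k=(A_K^T)^kf$, inequality (4) gives $f_k^TPf_k\le\kappa^{2k}$ and, by telescoping,
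$$\sum_{k\ge0}\kappa^{-2k}|E^Tf_k|^2\le d/\mu_1^2.$$
Put $\mu_2=\frac14\mu_1\sqrt{(1-\lambda)/d}$. Since $1-\kappa^2\ge(1-\lambda)/2$, the Cauchy–Schwarz inequality yields
$$\tau_{f,k}:=1-\mu_2\sum_{i<k}|E^Tf_i|\ge\tfrac12.$$
Let $n=\lceil\ln(4n_x)/(1-\lambda)\rceil$ and define, with all $f$ and $0\le k<n$,
$$\mathsf S=\{e:|f_k^Te|\le\tau_{f,k}\},\qquad \underline{\mathsf W}=\{w:|f_k^Tw|\le\mu_2|E^Tf_k|\}\supseteq\mu_2\mathsf W.$$
For $e\in\mathsf S$ we have $|P^{-1/2}e|\le\sqrt{n_x}$, so $|f_n^Te|\le\kappa^n\sqrt{n_x}\le\frac12\le\tau_{f,n}$. It follows that $A_K\mathsf S\oplus\underline{\mathsf W}\subseteq\mathsf S$. Also $\mathsf S\subseteq\mathbb X$ and $K\mathsf S\subseteq\mathbb U$. With terminal set $\{0\}$, this is a pure tube that tolerates $\mu_2$ and is feasible at the origin.

For the pure tree, take the terminal set $\mathsf C$ and the smallest polytope containing $\mu_1\mathsf W$ that is defined by the facet normals of $\mathsf C$. By Assumption 1, it is feasible on $\mathsf C$. Apply Theorem 1 with $\theta=\frac12$ and $s=1$. ∎

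**Remark 2.** The terminal set in Theorem 2 is control invariant but need not have a linear terminal gain. The theorem does not bound the complexity of $\mathsf C$, and the number of scenarios still grows with the horizon.

## 4 Limits of the classification

### 4.1 A test plant

The plant has a weak actuator and a strong one. The strong actuator has side effects on $M$ outputs, which auxiliary inputs must cancel within a shared budget. Each disturbance excites only a few outputs appreciably, so a nonlinear policy can spend the budget where it is needed. A linear gain can serve only a small, fixed set of outputs.

The data are:

- numbers $\beta,\delta\in(0,1]$ and $L\in\{0,1\}$;
- a matrix $R\in\mathbb R^{M\times d}$ whose rows $r_j^T$ satisfy $h_{\mathcal B}(r_j)=1$;
- a symmetric polytope $\mathsf D$ with $\mathcal B\subseteq\mathsf D\subseteq\mathsf Q:=\{a:\|a\|_\infty\le1,\ \|Ra\|_\infty\le1\}$;
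- a symmetric polytope $\mathsf F\subset\mathbb R^M$ with nonempty interior, on which $|b|\le\Lambda$.

The state is $x=(p,y,c)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^3$ and the input is $u=(a,a',b)$. The matrix $E$ embeds $\mathbb R^d$ as the $p$-coordinates. The dynamics and constraints are
$$p^+=\omega\in\mu\mathcal B,\qquad y^+=p-a-a',\qquad c^+=(0,c_1,c_2),$$
$$\mathbb X=\{x:\|x\|_\infty\le1,\ \|Ry\|_\infty+|c_3|\le L+\delta\},$$
$$\mathbb U=\{u:\|a\|_{\mathsf D}+\|a'\|_{\mathsf Q}/\beta\le1,\ \|Ra-b\|_\infty\le\delta,\ b\in\mathsf F\}.$$
The initial state $x_0$ has $c_1=L$ and all other entries zero. For $L=1$, the clock $c$ makes the output constraint tight only at time 2. This allows a linear terminal gain.

**Assumption 2.** The set $\mathcal B$ is contained in the polytope
$$\mathsf D^*=\{a\in\mathsf D:\|Ra-b\|_\infty\le\delta\text{ for some }b\in\mathsf F\}.$$

**Lemma 2.** *Under Assumption 2, a pure tree tolerating $1$ and a pure tube with $2M+2n_x$ inequalities tolerating $\beta$ are feasible at $x_0$. If $L=1$, both have terminal gain $0$.*

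**Proof.** For the tree, take $\overline{\mathsf W}=E\mathsf D^*$ and $K=0$, noting that $A$ is nilpotent. At every node apply $a=p$, $a'=0$ and a matching $b$. Then $y=0$ throughout, and $c=0$ from time 3 on. For $L=0$, use $\mathbb Z_f=E\mathsf D^*$. For $L=1$, use $\mathbb Z_f=\mathsf D^*\times\mathsf D^*\times\{0\}$, which lies in $\mathbb X$ and is invariant under $u=0$.

For the tube, let $K$ be the gain $(a,a',b)=(0,p,0)$, and take $\mathsf S=\underline{\mathsf W}=\beta E\mathsf Q$. Then $A+BK$ is nilpotent and annihilates $\mathsf S$. Use zero nominal inputs and $\mathbb Z_f=\{0\}$. ∎

**Lemma 3.** *Suppose that a design with $m$ branches tolerates $\mu$ and is feasible at $x_0$. There are $a_1,\dots,a_m\in\mathsf D^*$ and a set $J_0$ of at most $4n_x\Lambda^2/\delta^2$ indices such that every $\xi\in\mathbb R^M$ vanishing on $J_0$ satisfies*
$$\mu\,h_{\mathcal B}(R^T\xi)\le\max_l\Big\{\xi^TRa_l+\beta(1-\|a_l\|_{\mathsf D})\|\xi\|_1\Big\}+4\delta\|\xi\|_1.\tag{5}$$

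**Proof.** Take a feasible tree with root state $z_0$ and first-stage nodes $(z_l,v_l)$. For $w\in\underline{\mathsf W}$, put
$$e=(A+BK)(x_0-z_0)+w\in\mathsf S,\qquad x=z_l+e,\qquad u=(a,a',b)=v_l+Ke\in\mathbb U.$$
Since $0\in\overline{\mathsf W}$, the point $Az_l+Bv_l$ is a convex combination of second-stage states and lies in $\mathbb X\ominus\mathsf S$. Since $0\in\underline{\mathsf W}$, we have $(A+BK)e\in\mathsf S$. Hence $Ax+Bu\in\mathbb X$.

Let $\hat w=\bar w_l+w$, with $p$-component $\hat w_p$ and $c_2$-component $\hat w_c$. The corresponding components of $x$ are $\hat w_p$ and $L+\hat w_c$. The constraint on $Ax+Bu$ therefore gives
$$\|R(\hat w_p-a-a')\|_\infty+|L+\hat w_c|\le L+\delta.\tag{6}$$
Consequently the linear functional $\phi(\hat w)=\xi^TR\hat w_p+\|\xi\|_1\hat w_c$ satisfies
$$\phi(\hat w)\le\xi^TRa+(\|Ra'\|_\infty+\delta)\|\xi\|_1.\tag{7}$$

For each $l$, choose $w\in\underline{\mathsf W}$ to minimize $\|a\|_{\mathsf D}$, and call the resulting inputs $a_l,b_l$. Then $a_l\in\mathsf D^*$. For every $w\in\underline{\mathsf W}$, the input constraint gives
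$$\|Ra'\|_\infty\le\beta(1-\|a\|_{\mathsf D})\le\beta(1-\|a_l\|_{\mathsf D}).$$

The difference $b-b_l$ has norm at most $2\Lambda$ and lies in the range of the $b$-block of $K$. Let $\Pi$ be the orthogonal projector onto that range, so that $\operatorname{tr}\Pi\le n_x$. Then $|(b-b_l)_j|\le2\Lambda\sqrt{\Pi_{jj}}$. The set $J_0=\{j:4\Lambda^2\Pi_{jj}>\delta^2\}$ has the stated size. For $j\notin J_0$,
$$|r_j^T(a-a_l)|\le2\delta+|(b-b_l)_j|\le3\delta.$$

Substituting these two estimates in (7) bounds $\phi$ on $\overline{\mathsf W}\oplus\underline{\mathsf W}$ by the right-hand side of (5). This sum contains $\mu\mathsf W$, on which the maximum of $\phi$ is $\mu h_{\mathcal B}(R^T\xi)$. ∎

The lemma allows the two summands to leave the range of $E$. It therefore also covers classifications that introduce fictitious disturbances on other states.

### 4.2 Ellipsoidal disturbances

**Lemma 4.** *Let $M\ge d$ and $\delta=3\sqrt{\ln(10M)/d}\le1$. There are unit vectors $r_1,\dots,r_M\in\mathbb R^d$ such that $|r_i^Tr_j|\le\delta$ for $i\ne j$, and every $\omega\in\mathcal B_2$ has $|r_j^T\omega|>\delta$ for fewer than $d$ indices.*

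**Proof.** Choose independent uniform entries $\pm d^{-1/2}$. By Hoeffding's inequality, the first property fails with probability at most $M^2e^{-d\delta^2/2}<\frac12$.

If the second fails, a signed sum of $d$ distinct rows has norm greater than $d\delta$. Its inner product with some point of a fixed $\frac12$-net of the unit sphere then exceeds $d\delta/2$. There are at most $(2M)^d$ such sums, and the net can have at most $5^d$ points. The failure probability is at most
$$(10M)^de^{-d^2\delta^2/8}=(10M)^{-d/8}<\tfrac12.\qquad∎$$

Take these rows, with $M$ a power of two, and let $H$ be an $M\times M$ Hadamard matrix with entries $\pm1$. For an integer $s\ge1$, put
$$\sigma=\sqrt{s+s(s-1)\delta},\qquad \mathsf D=\{a\in\mathsf Q:\|Ra\|_{(s)}\le\sigma\},\qquad \mathsf F=\{b:\|Hb\|_\infty\le d\}.\tag{8}$$
A signed sum of $s$ distinct rows has norm at most $\sigma$, so $\mathcal B_2\subseteq\mathsf D$. Since $|Hb|=\sqrt M|b|$, we may take $\Lambda=d$. For $\omega\in\mathcal B_2$, let $b$ retain the entries of $R\omega$ that exceed $\delta$ in absolute value. Then $\|b\|_1\le d$, so $b\in\mathsf F$ and Assumption 2 holds.

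**Lemma 5.** *For the data (8), suppose that a design with $m$ branches tolerates $\mu$ and is feasible at $x_0$. Let $1\le k\le d$ and $t\ge0$ be integers, and suppose that*
$$2d^5/M+m(d^4/M)^{t+1}<1.\tag{9}$$
*Then there is a set $J$ of $k$ indices such that, for each vector $a_l$ of Lemma 3, at most $t$ indices $j\in J$ have $|r_j^Ta_l|>2\delta$. Moreover,*
$$\mu\sqrt k\le\max_l\big\{\|Ra_l\|_{(t)}+\beta k(1-\|a_l\|_{\mathsf D})\big\}+6\delta k.\tag{10}$$

**Proof.** We have $\delta^{-2}\le d/20$ and $n_x\le5d$, so $|J_0|\le d^4$. Let $J_l=\{j:|r_j^Ta_l|>2\delta\}$. On $J_l$ the entries of $b_l$ exceed $\delta$ in absolute value. Since $|b_l|\le d$, we get $|J_l|\le d^3$.

Draw $k$ indices independently and uniformly. The probability of a repetition or of an index in $J_0$ is at most $2d^5/M$. The probability that some $J_l$ receives $t+1$ draws is at most $m(kd^3/M)^{t+1}$. By (9), the required set $J$ exists and can be taken disjoint from $J_0$.

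For random signs $\xi$ on $J$, we have $\mathbb E|R^T\xi|^2=k$. Fix signs with $|R^T\xi|\ge\sqrt k$. Now apply (5) and $\xi^TRa_l\le\|Ra_l\|_{(t)}+2\delta k$. ∎

**Theorem 3.** *Fix integers $k\ge s\ge1$ and $\varepsilon\in(0,1)$. For all large $d$, there are a plant with known dynamics, $\mathcal B=\mathcal B_2$ and size polynomial in $d$, and a state $x_0$, with the following properties.*

1. *A pure tree tolerating $\mu_1=1$ and a pure tube with $q$ inequalities tolerating $\mu_2=\sqrt s/k$ are feasible at $x_0$. Both have terminal gain $0$.*
2. *Every design with at most $q^{s+1-\varepsilon}$ branches that is feasible at $x_0$ tolerates at most $(1+\varepsilon)s^{1/4}\sqrt{\mu_1\mu_2}$.*

**Proof.** Use (8) with $L=1$ and $\beta=\sqrt s/k$. Let $M$ be the least power of two with $M\ge d^{5(s+1)/\varepsilon}$. The numbers of states, inputs and constraints are polynomial in $d$, and $\delta\to0$. Lemma 2 gives the first claim, with $q=2M+2n_x\le3M$.

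If $m\le q^{s+1-\varepsilon}$, then $m(d^4/M)^{s+1}\le(3/d)^{s+1}$. So (9) holds with $t=s$ for large $d$. We have $\|Ra_l\|_{(s)}\le\sigma\|a_l\|_{\mathsf D}$ and $\beta k=\sqrt s\le\sigma$. Hence (10) gives
$$\mu\le\frac{\sigma+6\delta k}{\sqrt k}\ \longrightarrow\ \sqrt{s/k}=s^{1/4}\sqrt{\mu_1\mu_2}.\qquad∎$$

For $s=1$ this matches Theorem 1 at every integer ratio $\mu_1/\mu_2$. For larger $s$, the ratio of (1) to the limiting bound is $1-(\sqrt s-1)/(2\sqrt k)$, which tends to one as $k\to\infty$. The optimal guarantee therefore rises in steps, at the integer powers of $q$.

Taking $k=4s$ shows that $q^{(\mu_1/\mu_2)^2/16}$ branches may give only about $\mu_1/2$. So the quadratic dependence of the exponent on $\mu_1/\mu_2$ in Remark 1 is also necessary.

**Theorem 4.** *For all large $d$, there is a plant of size polynomial in $d$ that satisfies Assumption 1 with $\lambda=\mu_1=\frac12$. These plants have the following property. For each fixed integer $t\ge1$, a design with at most $d^t$ branches that is feasible at the origin tolerates only*
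$$\mu=O\big((\ln d/d)^{1/4}\big).$$
*If it is a pure tube, then $\mu=O(\sqrt{\ln d/d})$. If it is a pure tree, then $\mu=O(\ln d/\sqrt d)$. The constants depend only on $t$.*

**Proof.** Use (8) with $L=0$, $s=1$ and $\beta=\delta$. Let $M$ be the least power of two with $M\ge d^6$. The constraints are symmetric. Assumption 1 holds with $a=p$, $a'=0$ and
$$\mathsf C=\mathsf D^*\times\tfrac\delta2\mathsf Q\times\{c:|c_i|\le2^{i-4}\delta,\ i=1,2,3\}.$$
Condition (9) holds for large $d$. With $k=\lceil1/\delta\rceil$, inequality (10) gives
$$\mu\le(t+7\delta k)/\sqrt k\le(t+14)\sqrt\delta.$$
For a pure tube, $m=1$. Lemma 5 then applies with $t=0$ and $k=1$, and gives $\mu\le7\delta$.

For a pure tree, let $p_l$ be the $p$-component of $\bar w_l$. By (6), $\|R(p_l-a_l)\|_\infty\le2\delta$. The set $J$ of Lemma 5 with $k=d$ therefore satisfies
$$\sum_{j\in J}(r_j^Tp_l)^2\le16\delta^2d+9t=O(\ln d)\quad\text{for all }l.$$
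Take random signs $\xi$ on $J$. The sub-Gaussian maximal inequality and $\mu\mathcal B_2\subseteq\operatorname{conv}\{p_l\}$ give
$$\mu\,\mathbb E|R^T\xi|\le\mathbb E\max_l\xi^TRp_l\le\sqrt{2\ln m}\,\sqrt{16\delta^2d+9t}=O(\ln d).$$
Finally, $\mathbb E|R^T\xi|^2=d$ and $\mathbb E|R^T\xi|^4\le3d^2$. Hölder's inequality gives $\mathbb E|R^T\xi|\ge\sqrt{d/3}$. ∎

On these plants the design of Theorem 2 beats every pure tube, and every pure tree with polynomially many branches, by a factor of order at least $d^{1/4}/\ln d$.

### 4.3 Box disturbances

Let
$$I(\gamma)=\tfrac12\big[(1+\gamma)\ln(1+\gamma)+(1-\gamma)\ln(1-\gamma)\big].$$
The following benchmark for pure trees is essentially the random polytope estimate of Dyer, Füredi and McDiarmid [11].

**Lemma 6.** *Let $\mathcal B=\mathcal B_\infty$ and fix $\gamma\in(0,1)$. A pure tree tolerating $\mu_1$ can be replaced, without loss of feasibility, by a pure tree with at most $e^{dI(\gamma)+o(d)}$ branches that tolerates $\gamma\mu_1$.*

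**Proof.** By the averaging argument of Theorem 1 with $\theta=0$, it suffices to find a polytope with that many vertices between $\gamma\mathcal B_\infty$ and $\mathcal B_\infty$.

Fix $\eta>0$ with $\gamma'=\gamma+2\eta<1$, and let $\|g\|_1=1$. Draw independent signs $\zeta_i$ with means $\gamma'\operatorname{sign}g_i$, where $\operatorname{sign}0=1$. The event $g^T\zeta\ge\gamma+\eta$ has probability at least $\eta$, because $g^T\zeta\le1$ has mean $\gamma'$. By the law of large numbers, the log-density of $\zeta$ relative to uniform signs is at most $d(I(\gamma')+\eta)$ with probability tending to one, uniformly in $g$.

For large $d$, the event therefore has probability at least $\frac\eta2e^{-d(I(\gamma')+\eta)}$ under uniform signs. The $\ell_1$-sphere has an $\eta$-net with at most $(3/\eta)^d$ points. By a union bound, some sample of $\lceil e^{d(I(\gamma')+2\eta)}\rceil$ sign vectors realizes the event for every point of the net. Its convex hull contains $\gamma\mathcal B_\infty$. Let $\eta\to0$. ∎

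**Theorem 5.** *Fix $\beta,\gamma,\varepsilon\in(0,1)$. For infinitely many $d$, there are a plant with known dynamics, $\mathcal B=\mathcal B_\infty$ and polynomially many states and inputs, and a state $x_0$, with the following properties.*

1. *A pure tree tolerating $1$ and a pure tube with $2n_x$ inequalities tolerating $\beta$ are feasible at $x_0$. Both have terminal gain $0$.*
2. *Every design with fewer than $\frac12e^{dI(\gamma)}$ branches that is feasible at $x_0$ tolerates at most $\max\{\beta,\gamma\}+\varepsilon$.*

**Proof.** Put $L=1$ and $\delta=\varepsilon/4$. For large $\nu$, divide $d=\nu\ell$ coordinates into $\nu$ blocks of length $\ell=\lceil6\delta^{-2}\ln\nu\rceil$. The rows of $R$ are all vectors with entries $\pm1/\ell$ on one block and zero elsewhere. Their number $M=\nu2^\ell$ is polynomial in $d$. Take $\mathsf D=\mathsf Q=\mathcal B_\infty$.

For $\omega\in\mathcal B_\infty$, Hoeffding's inequality shows that at most $2Me^{-\ell\delta^2/2}\le2M/\nu^3$ rows have $|r_j^T\omega|>\delta$. Assumption 2 therefore holds with
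$$\Lambda^2=2M/\nu^3,\qquad \mathsf F=\{b:\|b\|_\infty\le1,\ \|b\|_1\le\Lambda^2\}.$$
Lemma 2 gives the first claim, since the $2M$ tube inequalities involving $R$ are redundant.

Choose one row uniformly and independently in each block, and let $\xi$ be the indicator of this choice. Then $R^T\xi=\zeta/\ell$ with $\zeta$ uniform on $\{-1,1\}^d$, and $h_{\mathcal B}(R^T\xi)=\|\xi\|_1=\nu$. The probability of choosing a row in $J_0$ is at most
$$2^{-\ell}|J_0|\le\frac{8n_x}{\nu^2\delta^2}\longrightarrow0.$$
By Chernoff's bound, each event $\zeta^Ta_l>\gamma d\|a_l\|_\infty$ has probability at most $e^{-dI(\gamma)}$. Some choice therefore avoids $J_0$ and all $m$ of these events. Dividing (5) by $\nu$ gives
$$\mu\le\max_l\big\{\gamma\|a_l\|_\infty+\beta(1-\|a_l\|_\infty)\big\}+\varepsilon\le\max\{\beta,\gamma\}+\varepsilon.\qquad∎$$

On these plants, any fixed improvement on the tube requires exponentially many branches. By Lemma 6, a pure tree with the same exponent does equally well, up to $\varepsilon$.

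## 5 Case study

Consider sixteen integrators with a shared actuator budget:
$$x^+=x+u+w,\qquad \|x\|_\infty\le1,\qquad \|u\|_1\le4,\qquad w\in\mu\mathcal B_2.$$
Let $\mathcal B_1$ be the unit $\ell_1$-ball. Take $K=K_f=-I$, $\mathsf S=\underline{\mathsf W}$ and $\mathbb Z_f=\overline{\mathsf W}$. This is a design, feasible at the origin, whenever
$$\overline{\mathsf W}\oplus\underline{\mathsf W}\subseteq\mathcal B_\infty\cap4\mathcal B_1.$$
For a box tube, the normals in Theorem 1 give $\mathsf P_1=\mathcal B_1$. By Lemma 1, $\alpha\mathcal B_1\oplus\alpha'\mathcal B_\infty$ contains $2\sqrt{\alpha\alpha'}\,\mathcal B_2$.

| Classification | $\overline{\mathsf W}$ | $\underline{\mathsf W}$ | Branches | Tolerated $\mu$ |
|---|---|---|---|---|
| Box tube only | $\{0\}$ | $\frac14\mathcal B_\infty$ | 1 | 0.25 |
| Tree on the axes only | $\mathcal B_1$ | $\{0\}$ | 32 | 0.25 |
| Five channels in the tree | $[-\frac14,\frac14]^5\times\{0\}$ | $\{0\}\times[-\frac14,\frac14]^{11}$ | 32 | 0.25 |
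| Theorem 1, $\theta=\frac12$ | $\frac12\mathcal B_1$ | $\frac18\mathcal B_\infty$ | 32 | 0.5 |
| Same shapes, rescaled | $\frac45\mathcal B_1$ | $\frac15\mathcal B_\infty$ | 32 | 0.8 |
| Full tree | $\mathcal B_\infty\cap4\mathcal B_1$ | $\{0\}$ | 29,120 | 1 |

Assigning five whole channels to the tree gains nothing here. Assigning the peaks of all channels to the tree more than triples the tolerated level with the same number of branches. In this example a tube with $2^{16}+32$ inequalities would also reach $\mu=1$. On the plants of Theorem 4, no tube removes the loss.

## 6 Conclusion

The guaranteed value of classifying disturbances depends on the shape of the disturbance set. For ellipsoids, branching on the normals of the tube attains the geometric mean of the tube and multi-stage levels. No classification with $q^{2-\varepsilon}$ branches guarantees a larger constant. For high-dimensional boxes, the combination guarantees only the better of its two ingredients.

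The lower bounds use many more inputs than disturbances. Whether boxes admit a better guarantee when these numbers are comparable remains open.
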